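# Data-Dependent Regret Bounds for Constrained Bandits with Untrusted Cost Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with adversarial losses and unknown stochastic constraints that must hold in every round. Existing $\sqrt T$-regret algorithms either estimate the cost of each of the $K$ actions, and pay for safety polynomially in $K$, or rely on a model of the costs, and lose their safety guarantee when the model is wrong. We show that this choice is unnecessary against an oblivious adversary. Our algorithm takes an *arbitrary* cost model and is safe with probability $1-\delta$ for *every* cost distribution. Verifying the model adds only $\widetilde O(\rho^{-1}\sqrt{Q\ln K\ln(1/\delta)})$ to the regret. Here $\rho$ is the margin of a known feasible strategy and $Q\le T$ is its total squared loss gap to the optimum. We prove that this term is necessary, and that a polynomial factor in $K$ is unavoidable against adaptive adversaries.

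Our main tool is a modification of mirror descent that preserves its regret and keeps $\sum_a\max_t p_t(a)$ polylogarithmic on every loss sequence. It also yields matching bounds in the standard setting, where the adversary is adaptive and no model is given.

## 1 Introduction

In a multi-armed bandit (MAB) with *hard constraints*, the learner must keep the expected costs of its strategy below given thresholds in every round (Pacchiano et al., 2021). The costs are unknown, so the learner protects itself by mixing with a known strategy $x^\diamond$ that has margin $\rho$.

Genalti et al. (2025) gave the first data-dependent bound for this problem under adversarial losses:
$$\widetilde O\Big(\tfrac{K\ln(1/\delta)}{\rho}\sqrt Q+\tfrac1\rho\sqrt{KL^*\ln(1/\delta)}\Big).$$
Here $L^*$ is the loss of the optimal feasible strategy $x^*$, and $Q=\sum_t(\ell_t^\top(x^\diamond-x^*))^2$. They call the two terms *safety complexity* and *bandit complexity*. They prove a lower bound of order $\sqrt Q/\rho+\sqrt{L^*}$, which does not involve $K$, and ask whether $1/\rho$ can be removed from the second term.

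The safety complexity pays for two tasks. The learner must *search* for strategies that look feasible, and it must *verify* that the one it plays is feasible. A simulator or a linear model can make the search much cheaper. However, known algorithms use the same model for verification, so an error in the model can make them unsafe. This leads to the following question:

> *What does it cost to be safe without trusting the model?*

Adversarial losses make this difficult because the strategy keeps changing. One can freeze it for blocks of $n$ rounds and test it in each block. That costs about $\sqrt{nT}+T/\sqrt n$, which is at least $T^{3/4}$. We show that the answer has order $\sqrt{T\ln K}/\rho$ in the worst case. Related works are discussed in Appendix A.

### 1.1 Original Contributions

**A small footprint.** We call $\sum_a\max_tp_t(a)$ the *footprint* of a sequence of distributions. When it is small, old samples remain useful for evaluating later strategies. We add to mirror descent a penalty that makes the footprint polylogarithmic on every loss sequence and adds only $\ln K$ to the regret bound (Theorem 1).

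**Warm-up: no cost model.** In the setting of Genalti et al., we obtain regret
$$\widetilde O\Big(\sqrt{KL^*}+K+\tfrac1\rho\sqrt{Q\,(K+\ln(1/\delta))}\Big)$$
(Theorem 2). This answers their question. It also shows that the number of actions and the confidence level contribute additively.

**Untrusted cost models.** Our main result (Theorem 3) is an algorithm that is safe whatever the model predicts. Against an oblivious adversary its regret is
$$\widetilde O\Big(B+\tfrac1\rho\sqrt{Q\,\big(W+T\varepsilon^2+\ln K\ln(1/\delta)\big)}\Big).$$
The term $B$ is the unconstrained regret bound, $W$ is the model's cumulative squared uncertainty, and $\varepsilon$ is its unknown error. The result covers bandit, linear and full feedback, so $K$ may be exponentially large. For linear bandits it gives the usual $d\sqrt T/\rho$ rate when the costs are linear, and it remains safe when they are not.

**Lower bounds.** The term $\ln K\ln(1/\delta)$ is necessary even if the model is exact, and the term $K$ is necessary without a model (Theorem 4). Against adaptive adversaries, verifying even an exact model costs a polynomial factor in $K$ (Theorem 5).

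## 2 Constrained Multi-Armed Bandits

There are $K\ge2$ actions, $T\ge3$ rounds, and $m$ constraints with thresholds $\alpha_i\in[0,1]$. In round $t$ the adversary picks $\ell_t\in[0,1]^K$, and the learner picks $x_t\in\Delta_K$ and draws $a_t\sim x_t$. It observes $\ell_t(a_t)$ and the costs $g_{t,i}(a_t)$ for $i\in[m]$. The cost vectors $g_{t,i}\in[0,1]^K$ are i.i.d. across rounds, with unknown means $g_i$. An *adaptive* adversary sees the past interaction, whereas an *oblivious* one fixes the losses in advance.

A strategy $x$ is *feasible* if $g_i^\top x\le\alpha_i$ for all $i$. Let $L(x)=\sum_t\ell_t^\top x$, let $x^*$ minimize $L$ over feasible strategies, and set
$$L^*=L(x^*),\qquad R_T=\sum_t\ell_t^\top x_t-L^*,\qquad Q=\sum_t\big(\ell_t^\top(x^\diamond-x^*)\big)^2 .$$

**Assumption 1.** The learner knows $x^\diamond\in\Delta_K$ and $\rho>0$ such that $g_i^\top x^\diamond\le\alpha_i-\rho$ for all $i$.

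**Hard constraints.** Fix $\delta\in(0,1/2]$. An algorithm is *$\delta$-safe* against a class of adversaries if all of $x_1,\dots,x_T$ are feasible with probability at least $1-\delta$. This must hold for every adversary in the class and every cost distribution satisfying Assumption 1.

**Cost models.** The algorithm designates a set $\mathcal L$ of *learning rounds*. A *cost model* is any rule that maps the data of the learning rounds before $t$ to vectors $g^-_{t,i}\le g^+_{t,i}$ in $[0,1]^K$. With $w_t(a)=\max_i(g^+_{t,i}(a)-g^-_{t,i}(a))$, its *width* and *error* on a run are
$$W=\sum_{t\in\mathcal L}w_t(a_t)^2,\qquad \varepsilon=\max_{t,i,a}\operatorname{dist}\big(g_i(a),[g^-_{t,i}(a),g^+_{t,i}(a)]\big).$$
Neither is known in advance.

**Other loss feedback.** We call the feedback *$d$-estimable*, for $d\ge1$, if the following holds for every full-support $p$. After playing $a_t\sim p$, the learner can form an unbiased estimate $\widehat\ell_t$ of $\ell_t$, and it knows bounds $V_p(a)\ge\mathbb E\,\widehat\ell_t(a)^2$ with $\sum_ap(a)V_p(a)\le d$.

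Full information is $1$-estimable. Bandit feedback is $d$-estimable when the losses are linear in features $\phi(a)\in\mathbb R^d$. Indeed, with $\Sigma=\mathbb E_p\phi\phi^\top$, take $\widehat\ell_t(a)=\phi(a)^\top\Sigma^\dagger\phi(a_t)\ell_t(a_t)$ and $V_p(a)=\phi(a)^\top\Sigma^\dagger\phi(a)$. Costs are always observed only at $a_t$.

Throughout, $\widetilde O$ hides universal constants and powers of $\ln(mT)$, and nothing else.

## 3 Learning With a Small Footprint

This section presents the components shared by our two algorithms. Proofs are in Appendix B.

### 3.1 The Record Penalty

Standard algorithms can have a large footprint. Consider Hedge with rate $\eta$. Favor one action for $\lceil\ln K/\eta\rceil$ rounds, reverse the losses for as many rounds, and move on to another action. The footprint then has order at least $\min\{K,\eta T/\ln K\}$.

We prevent this by charging each action when its probability sets a new record. Let $E_0=\mathbf 1/K$ and $E_t=\max\{E_{t-1},p_t\}$ coordinatewise, and let $S_t=\|E_t\|_1$. Define
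$$\lambda_t=\exp\Big(\frac{S_{t-1}-1}{4\ln K}\Big),\qquad \Phi_t(x)=\lambda_t\sum_a\int_0^{x(a)}\Big[\ln\frac y{E_{t-1}(a)}\Big]^+dy .$$
The function $\Phi_t$ is convex and continuously differentiable.

**Theorem 1.** *For $t\in[n]$, let $p_t$ minimize $f_t+\Phi_t$ over a convex set $\mathcal X_t\subseteq\Delta_K$, where $f_t$ is differentiable at $p_t$. Then, for every $u\in\bigcap_t\mathcal X_t$,*
$$\sum_{t=1}^n\nabla f_t(p_t)^\top(p_t-u)\le(2-\lambda_{n+1})\ln K .$$

Without the penalty, the left side is at most zero, which is the fact used in mirror descent analyses. The penalty weakens this by at most $\ln K$, and it contributes a negative term that is exponential in the footprint. The reason is that a fixed action's record can rise from $1/K$ to $1$ only once, while the learner pays for the records of all actions.

**Corollary 1.** *For the experts problem there is a deterministic algorithm that, on every loss sequence, has regret at most $\sqrt{(T/2)\ln K}+\ln K$ and footprint at most $1+4\ln K\ln(3T)$.*

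### 3.2 Two Learners

Let $\tau=3\ln(KT)$. Both learners start from $p_0=\mathbf 1/K$ and $z_0=0$, and set $z_t=0$ for $t\notin\mathcal L$.

**(a) Log-barrier learner, for MAB feedback.** For $t\in\mathcal L$, let $z_t(a)=\ell_t(a)\mathbb 1\{a_t=a\}/p_t(a)$. Let $F_0=p_0$ and $F_t=\min\{F_{t-1},p_t\}$. The objective is
$$f_t(x)=z_{t-1}^\top x+\frac1\eta\mathcal D(x,p_{t-1})+\frac1\eta\sum_a\int_{x(a)}^1\Big[\frac1y-\frac1{F_{t-1}(a)}\Big]^+dy,$$
where $\mathcal D$ is the Bregman divergence of $-\sum_a\ln x(a)$. The last term plays the role of the increasing learning rates of Lee et al. (2020).

The learner runs in stages $k=0,1,\dots$, with $\eta=\min\{1/(4\tau),\sqrt{K/2^k}\}$. Stage $k$ ends once the losses observed in its learning rounds sum to more than $2^k$. The learner, including $E_t$ and $\lambda_t$, is then reset. For this learner we write $B=\sqrt{KL^*}+K$.

**(b) Entropic learner, for $d$-estimable feedback.** Let $\eta=\min\{1/8,\sqrt{\tau/(dT)}\}$ and $f_t(x)=z_{t-1}^\top x+\mathrm{KL}(x\|p_{t-1})/\eta$. For $t\in\mathcal L$, let
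$$z_t(a)=\big(\operatorname{clip}(\widehat\ell_t(a))-4\eta V_{p_t}(a)\big)\,\mathbb 1\{4\eta V_{p_t}(a)\le1\},$$
where clip projects onto $[-1/(2\eta),1/(2\eta)]$. For this learner we write $B=\sqrt{dT\ln K}$.

Our regret bounds are trivial if $B\ge T$. We therefore assume $K\le T$ in case (a) and $d\ln K\le T$ in case (b). The safety proofs do not use these inequalities.

### 3.3 From Certificates to Safe Play

*Record-Penalized Mirror Descent* (RPMD) needs a rule that computes a *certificate* $v_t\in[0,1]$ from the past. The certificate is *valid* if $g_i^\top p_t\le\alpha_i+v_t$ for all $i$.

> **Algorithm 1: RPMD.** For $t=1,\dots,T$:
>
> 1. Query the model and set
> $$\mathcal X_t=\Big\{x\in\Delta_K:\ x\ge\tfrac{\mathbf 1}{KT},\ \ (g^-_{t,i})^\top x\le\max\{\alpha_i,(g^-_{t,i})^\top x^\diamond\}+\tfrac1T\ \ \forall i\Big\}.$$
> 2. Compute $p_t=\arg\min_{x\in\mathcal X_t}f_t(x)+\Phi_t(x)$.
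> 3. Compute $v_t$. Set $\gamma_t=v_t/(v_t+\rho)$, $q_t=(1-\gamma_t)/2$ and $x_t=\gamma_tx^\diamond+(1-\gamma_t)p_t$.
> 4. Label the round *baseline*, *learning* or *audit*, with probabilities $\gamma_t,q_t,q_t$. Draw $a_t$ from $x^\diamond$ in the first case and from $p_t$ otherwise.
> 5. In a learning round, compute $z_t$ and pass the observation to the model.

The set $\mathcal X_t$ always contains $(1-1/T)x^\diamond+\mathbf 1/(KT)$. Step 4 follows the protocol, since it is equivalent to drawing $a_t\sim x_t$ first and then drawing the label conditionally on $a_t$.

**Lemma 1.** *For either learner, any model, any certificates and any adaptive adversary:*

1. *If $v_t$ is valid, then $x_t$ is feasible.*
2. *For all $t,i$, $(g^+_{t,i})^\top p_t\le\alpha_i+w_t^\top p_t+\varepsilon+1/T$.*
3. *The footprint $S=\sum_a\max_{t\in[T]}p_t(a)$ is $\widetilde O(\ln K)$.*
4. *With probability at least $1-2/T$, we have $\sum_tq_t(w_t^\top p_t)^2\le2W+4\ln T$ and*
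$$R_T\le\widetilde O\Big(B+\tfrac1\rho\sqrt{Q\big(T\varepsilon^2+\textstyle\sum_tq_tv_t^2\big)}\Big).$$

It remains to design valid certificates for which $\sum_tq_tv_t^2$ is small.

## 4 Warm-Up: Tight Guarantees Without a Cost Model

Let $N_t(a)$ count the learning rounds before $t$ in which $a$ was played. The *tabular model* outputs the empirical mean plus or minus $\sqrt{\ln(2mKT^2)/(2N_t(a))}$, clipped to $[0,1]$. It outputs $[0,1]$ if $N_t(a)=0$. These intervals guide the search only, so they need not depend on $\delta$.

*Safe RPMD* (S-RPMD) runs Algorithm 1 with this model and learner (a). Let $\widehat g_{t,i}(a)$ be the sum of the $i$-th costs in those $N_t(a)$ rounds, divided by $N_t(a)+1$. The certificate is
$$v_t=\min\Big\{1,\max_i\big[\widehat g_{t,i}^\top p_t+\beta\sqrt{\xi_t}-\alpha_i\big]^+\Big\},\qquad \xi_t=\sum_a\frac{p_t(a)^2}{N_t(a)+1},$$
where $\beta=\sqrt K+\frac12\sqrt{K\ln T+2\ln(m/\delta)}$.

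**Theorem 2.** *S-RPMD is $\delta$-safe against adaptive adversaries. With probability at least $1-\delta-4/T$,*
$$R_T\le\widetilde O\Big(\sqrt{KL^*}+K+\tfrac1\rho\sqrt{Q\,(K+\ln(1/\delta))}\Big).$$

For arbitrary strategies, $\sum_tq_t\xi_t$ can have order $K$, and this would multiply $\beta^2$. The small footprint makes the sum polylogarithmic. The proof is in Appendix C.

**Remark 1 (Comparison).** Relative to Genalti et al. (2025), the bandit term loses its factor $1/\rho$. The coefficient $K\ln(1/\delta)$ of the safety term becomes $\sqrt{K+\ln(1/\delta)}$, and the additive $K/\rho^6$ in their analysis disappears. The extra failure probability $4/T$ concerns only the regret. The term $\sqrt{KL^*}$ is needed already without constraints (Gerchinovitz and Lattimore, 2016).

## 5 Guarantees With an Untrusted Cost Model

The certificate of Section 4 holds for all strategies at once, which is why it pays $\sqrt K$. We now certify only the strategies that the learner proposes, using audit samples that neither the learner nor the model sees.

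### 5.1 The A-RPMD Algorithm

Let $\mathcal A$ be the set of audit rounds. Put $J=\lceil\log_2T\rceil$ and $\iota=\ln(2mT/\delta)+J\ln(T+1)$. In round $t$, define
$$M_t=\sum_{s\in\mathcal A,\,s<t}p_s,\qquad \chi_t=\sum_a\frac{p_t(a)^2}{M_t(a)+p_t(a)}\in(0,1],\qquad b_t=4\sqrt{\iota\chi_t}.$$
We estimate $g_i^\top p_t$ by
$$\widehat G_{t,i}=\sum_{s\in\mathcal A,\,s<t}r_t(a_s)\,g_{s,i}(a_s),\qquad r_t(a)=\min\Big\{\frac{p_t(a)}{M_t(a)+p_t(a)},\sqrt{\frac{\chi_t}\iota}\Big\}.$$

*Audited RPMD* (A-RPMD) maintains a *slack* $e_t$ in the grid $\{2^{-J},\dots,1/2,1\}$, starting from $e_0=2^{-J}$. It takes $e_t$ to be the smallest grid value that is at least $e_{t-1}$ and satisfies
$$\widehat G_{t,i}-b_t\le(g^+_{t,i})^\top p_t+e_t\qquad\text{for all }i.\tag{1}$$
If there is none, it takes $e_t=1$. It runs Algorithm 1 with the certificate
$$v_t=\min\Big\{1,\max_i\big[(g^+_{t,i})^\top p_t+e_t+2b_t-\alpha_i\big]^+\Big\}.$$

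Using $\widehat G_{t,i}$ directly in $v_t$ would cause a difficulty. The certificate affects which rounds become learning rounds, so later proposals would depend on the samples used to evaluate them. In A-RPMD, the audit data influence the run only through the slack, which changes at most $J$ times.

### 5.2 Theoretical Guarantees of A-RPMD

The analysis rests on two lemmas. The first says that the audit is accurate.

**Lemma 2.** *Against an oblivious adversary, with probability at least $1-\delta$, we have $|\widehat G_{t,i}-g_i^\top p_t|\le b_t$ for all $t,i$.*

The second bounds its total uncertainty by the footprint.

**Lemma 3.** *On every run, $\sum_{t\in\mathcal A}\chi_t\le S(1+\ln T)$.*

Together with Lemma 1, they give our main result. The proofs are in Appendix D.

**Theorem 3.** *For every cost model and either learner, A-RPMD is $\delta$-safe against oblivious adversaries. Against such an adversary, with probability at least $1-\delta-3/T$,*
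$$R_T\le\widetilde O\Bigg(\underbrace{B}_{\text{learning}}+\underbrace{\frac1\rho\sqrt{Q\,(W+T\varepsilon^2)}}_{\text{search}}+\underbrace{\frac1\rho\sqrt{Q\ln K\ln(1/\delta)}}_{\text{verification}}\Bigg).$$

A poor model can cause large regret, but it does not weaken the safety guarantee. The verification term does not depend on the model or on $d$.

**Remark 2 (Simulators).** A fixed prediction $\tilde g_i$ has $W=0$ and $\varepsilon=\max_i\|\tilde g_i-g_i\|_\infty$. If $\varepsilon\le T^{-1/2}$, the MAB regret is
$$\widetilde O\big(\sqrt{KL^*}+K+\rho^{-1}\sqrt{Q\ln(1/\delta)}\big).$$
Up to logarithms, the safety term is then the $K$-free quantity $\sqrt Q/\rho$ in the lower bound of Genalti et al.

**Remark 3 (Linear bandits).** Suppose the losses are linear in $d$-dimensional features of norm at most one. Use ridge-regression intervals as the model. If the mean costs are linear, with parameters of norm at most $\sqrt d$, then $W=\widetilde O(d^2)$, and $\varepsilon=0$ with probability at least $1-1/T$ (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). For $\ln K=\widetilde O(d)$ and $\ln(1/\delta)=\widetilde O(d)$, the regret is
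$$\widetilde O\big(d\sqrt T+d\sqrt Q/\rho\big).$$
In the worst case this is the rate that Pacchiano et al. (2021) obtain for stochastic losses and a trusted model. A-RPMD attains it under adversarial losses and stays safe for arbitrary nonlinear costs.

### 5.3 Regret Lower Bounds

In this subsection $m=1$, $\alpha_1=1/2$ and $\rho\le1/2$. The strategy $x^\diamond$ is a single action $\diamond$ with Bernoulli$(1/2-\rho)$ cost. Let $\nu_0$ be the cost distribution in which all other actions have Bernoulli$(1/2)$ costs. The bounds hold even with full information on the losses. Those stated under $\nu_0$ apply, in particular, to algorithms given the exact means of $\nu_0$ as their model. The constant $c>0$ is universal.

**Theorem 4.** *Let $\Delta\in(0,1]$ and $\delta\le1/16$. Consider any algorithm that is $\delta$-safe against oblivious adversaries.*

*(a) Let $D\ge1$ divide $T$, with $2^D<K$. Under $\nu_0$, there is a loss sequence with $L^*=0$ and $Q=\Delta^2T$ such that*
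$$\mathbb ER_T\ge c\min\big\{\Delta T/D,\ \rho^{-1}\sqrt{QD\ln(1/\delta)}\big\}.$$
*The losses are linear in $D+2$ fixed features.*

*(b) There are a cost distribution and a loss sequence with $L^*=0$ and $Q=\Delta^2T$ such that*
$$\mathbb ER_T\ge c\min\big\{\Delta T,\ \rho^{-1}\sqrt{QK}\big\}.$$

For large $T$, part (a) with $D$ of order $\ln K$ matches the verification term of Theorem 3, up to powers of $\ln T$. Parts (a) and (b) together match the safety term of Theorem 2.

The last result shows that Theorem 3 cannot be extended to adaptive adversaries.

**Theorem 5.** *Let $k$ be a sufficiently large integer, and set $T=k^{28}$, $K=2k^{20}+1$ and $\rho=k^{-7}$. Let $\delta\le1/48$. For any algorithm that is $\delta$-safe against adaptive adversaries, there is an adaptive adversary such that, under $\nu_0$,*
$$\mathbb EL^*\le1\qquad\text{and}\qquad \mathbb ER_T\ge c\,K^{1/20}\sqrt T/\rho .$$

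For these parameters, with an exact model and $\delta=1/T$, the bound of Theorem 3 would be $\widetilde O(\sqrt T/\rho)$. Both lower bounds are proved in Appendix E.

Two questions remain open. The first is the exact power of $K$ needed for verification against adaptive adversaries, which our results place between $1/20$ and $1/2$. The second is computational: our update solves a convex program in $K$ variables, which is not efficient for exponentially large action sets.

# Appendix

Appendix A discusses related works. Appendices B, C and D prove the upper bounds of Sections 3, 4 and 5. Appendix E proves the lower bounds.

## A Related Works

**Hard constraints.** Running mirror descent on an optimistic set and then mixing with a baseline is the approach of Stradi et al. (2025) and Genalti et al. (2025). Zuo and Stradi (2026) determine the optimal dependence on the margins in constrained MDPs. They also exploit the mixing identity that here reads $\gamma_t\rho=(1-\gamma_t)v_t$. These works use tabular confidence intervals.

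For structured costs, safety has been proved assuming a correct linear model (Amani et al., 2019; Pacchiano et al., 2021; Hutchinson et al., 2024) or a correct function class (Sridharan and Yoo, 2024; Hu et al., 2025). Some of these papers require each realized action to be feasible, which is stronger than the notion used here. Thomas et al. (2015) test candidate policies on held-out data without a model, but do not study adversarial regret.

**Footprints.** The closest result to Corollary 1 is Lemma 3 of Zhang et al. (2024). It bounds the footprint of Hedge by the eighth power of a logarithm when the opponent best-responds in a fixed game, and it is used there to reuse samples. See also Haghtalab et al. (2025). As Section 3.1 shows, Hedge has no such bound on arbitrary sequences. We do not know of an earlier algorithm that has one. Lemma 3 of the present paper is a form of the coverability argument of Xie et al. (2023).

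**Other tools.** The last term of learner (a) is an implicit version of the negative-regret devices of Agarwal et al. (2017), Lee et al. (2020) and Foster et al. (2020). Variance bonuses like that of learner (b) appear in Zimmert and Lattimore (2022). The audit estimator is a clipped form of the balance heuristic of Veach and Guibas (1995). Protecting a holdout by counting possible transcripts is due to Dwork et al. (2015) and Blum and Hardt (2015).

## B Omitted Proofs for Section 3

Let $\mathbb E_t$ condition on the past and on $\ell_t$. If $X_t$ is adapted, $\theta>0$ and $\theta X_t\le1$, then with probability at least $1-e^{-s}$,
$$\sum_tX_t\le\sum_t\big(\mathbb E_tX_t+\theta\,\mathbb E_tX_t^2\big)+s/\theta.\tag{2}$$
This standard bound follows from $e^y\le1+y+y^2$ for $y\le1$ and Markov's inequality. For $X_t\in[0,1]$, apply it to $-X_t$ with $\theta=1/2$. With probability at least $1-1/T$,
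$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+4\ln T.\tag{3}$$

### B.1 Proof of Theorem 1

First-order optimality gives
$$\nabla f_t(p_t)^\top(p_t-u)\le\nabla\Phi_t(p_t)^\top(u-p_t).$$
Coordinate $a$ of $\nabla\Phi_t(p_t)$ equals $\lambda_t\ln(E_t(a)/E_{t-1}(a))\ge0$. Since $\lambda_t$ is nondecreasing,
$$\sum_t\nabla\Phi_t(p_t)^\top u\le\lambda_{n+1}\sum_au(a)\ln\frac{E_n(a)}{E_0(a)}\le\lambda_{n+1}\ln K .$$
Whenever that coordinate is nonzero, $p_t(a)=E_t(a)$. Using $y\ln(y/y')\ge y-y'$, we get
$$\nabla\Phi_t(p_t)^\top p_t\ge\lambda_t(S_t-S_{t-1})\ge2(\lambda_{t+1}-\lambda_t)\ln K .$$
The second step uses $e^y-1\le2y$ at $y=(S_t-S_{t-1})/(4\ln K)\in[0,1]$. Since $\lambda_1=1$, these terms sum to at least $2(\lambda_{n+1}-1)\ln K$. Subtracting proves the claim. ∎

### B.2 Mirror Descent and Corollary 1

Suppose $f_t(x)=z_{t-1}^\top x+\mathcal D(x,p_{t-1})/\eta+h_t(x)$ is used for $n$ rounds, where $\mathcal D$ is a Bregman divergence. For the analysis, append a virtual step $n+1$ over $\mathcal X_n$, and write $\lambda=\lambda_{n+2}\ge1$. The three-point identity states that
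$$\nabla_x\mathcal D(p_t,p_{t-1})^\top(p_t-u)=\mathcal D(u,p_t)+\mathcal D(p_t,p_{t-1})-\mathcal D(u,p_{t-1}).$$
Substituting it into Theorem 1 and telescoping gives
$$\sum_{t=1}^n\Big(z_t^\top p_{t+1}+\frac{\mathcal D(p_{t+1},p_t)}\eta\Big)+\sum_{t=1}^{n+1}\nabla h_t(p_t)^\top(p_t-u)\le\sum_{t=1}^nz_t^\top u+\frac{\mathcal D(u,p_0)}\eta+(2-\lambda)\ln K.\tag{4}$$
By the definition of $\lambda$, the footprint of these rounds is at most $1+4\ln K\ln\lambda$.

For $\mathcal D=\mathrm{KL}$ and $h_t=0$, the Gibbs variational formula turns (4) into
$$-\frac1\eta\sum_t\ln\sum_ap_t(a)e^{-\eta z_t(a)}\le\sum_tz_t^\top u+\frac{\ln K}\eta+(2-\lambda)\ln K.\tag{5}$$

For Corollary 1, take $z_t=\ell_t$, $\mathcal X_t=\Delta_K$ and $\eta=\sqrt{8\ln K/T}$. The iterates have full support because the entropy has infinite slope at the boundary. By (5) and Hoeffding's lemma, the regret is at most $\sqrt{(T/2)\ln K}+(2-\lambda)\ln K$. The regret is also at least $-T$, so
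$$\lambda\le2+T/\ln K+\sqrt{T/(2\ln K)}\le3T.\qquad∎$$

### B.3 Guarantees of the Two Learners

**Lemma 4.** *Both learners have footprint $\widetilde O(\ln K)$. With probability at least $1-1/T$, simultaneously for all $u\in\bigcap_t\mathcal X_t$,*
$$\sum_tq_t\ell_t^\top(p_t-u)\le\begin{cases}\widetilde O\big(\sqrt{KL(u)}+K\big)&\text{for learner (a)},\\ \widetilde O\big(\sqrt{dT\ln K}\big)&\text{for learner (b)}.\end{cases}$$

*Proof for learner (a).* Fix a stage $k$, and let all sums range over that stage. Let $F$ be the value of $F_t$ after the virtual step. Put
$$Z=\sum_tz_t^\top p_t\le2^k+1,\qquad Y=\sum_tq_t\ell_t^\top p_t,\qquad Y_u=\sum_tq_t\ell_t^\top u,\qquad H=\sum_a\frac{u(a)}{F(a)}.$$
We bound the terms of (4), with $h_t$ the last term of $f_t$.

- Since $u\ge\mathbf 1/(KT)$, we have $\mathcal D(u,p_0)=-\sum_a\ln(Ku(a))\le K\ln T$.
- For $y\ge0$, $\min_{r>0}(yr+r-1-\ln r)=\ln(1+y)\ge y-y^2/2$. Apply this with $y=\eta z_t(a)p_t(a)\le\eta$. The first sum in (4) is then at least $(1-\eta/2)Z$.
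- Coordinate $a$ of $-\eta\nabla h_t(p_t)$ is $1/F_t(a)-1/F_{t-1}(a)$. Against $u$, these vectors sum to $H-K$. Against $p_t$, they sum to $\sum_{a,t}(1-F_t(a)/F_{t-1}(a))\le\sum_a\ln(F_0(a)/F(a))\le K\ln T$.

Therefore
$$(1-\eta/2)Z\le\sum_tz_t^\top u+\frac{3K\ln T-H}\eta+(2-\lambda)\ln K.\tag{6}$$
The set $\bigcap_t\mathcal X_t$ is nonempty, $Z\ge0$, and $z_t^\top u\le KT\le T^2$. Hence $\lambda=O(T^3)$. There are at most $\lceil\log_2T\rceil+1$ stages, so the total footprint is $O(\ln K\ln^2T)$.

Next, let $\theta=2\eta\tau\le1/2$, and note that $\mathbb E_tz_t=q_t\ell_t$. Apply (2), with $s=\tau$, to $-z_t^\top p_t$ and to each of the variables
$$2^{-j}z_t(a)\mathbb 1\{p_t(a)\ge2^{-j}\}\in[0,1],\qquad a\in[K],\quad 1\le j\le\lceil\log_2KT\rceil.$$
Each variable is multiplied by the predictable indicator of stage $k$. Over all stages there are at most $K^2T^2$ events, so all hold with probability at least $1-1/T$. Choosing $j=\lceil\log_2(1/F(a))\rceil$ for each $a$ gives
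$$\sum_tz_t^\top u\le(1+\theta)Y_u+H/\eta,\qquad(1-\theta)Y\le Z+1/(2\eta).$$
The first inequality and (6) imply
$$(1-\theta)Z\le(1+\theta)Y_u+4K\ln T/\eta.\tag{7}$$
Thus $Y_u\ge(1-2\theta)Z-4K\ln T/\eta$, while $Y\le(1+2\theta)Z+1/\eta$. It follows that
$$Y-Y_u\le4\theta Z+5K\ln T/\eta=\widetilde O\big(\sqrt{K2^k}+K\big).$$
If stage $k$ is completed, then $Z>2^k$, and (7) gives $2^k\le2L(u)+\widetilde O(K+\sqrt{K2^k})$. Hence $2^k=\widetilde O(L(u)+K)$. Only the last stage can be incomplete, so summing over stages proves the claim.

*Proof for learner (b).* We have $|z_t(a)|\le1/\eta$. Thus (5) gives $\lambda=O(T/\eta)=O(T^2)$, and the footprint is $O(\ln K\ln T)$.

Condition on round $t$ being a learning round, and write $V=V_{p_t}(a)$. Suppose first that $4\eta V\le1$. Clipping changes a number $y$ by at most $\eta y^2/2$, so it changes the mean by at most $\eta V/2$. Also $\mathbb Ez_t(a)^2\le2V+8\eta V\le3V$. Removing the conditioning,
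$$\mathbb E_t\big[z_t(a)+\eta z_t(a)^2\big]\le q_t\ell_t(a),\qquad\mathbb E_t\big[z_t(a)-\eta z_t(a)^2\big]\ge q_t\big(\ell_t(a)-8\eta V\big).$$
Both inequalities also hold when $4\eta V>1$, since then $z_t(a)=0$.

By the first inequality and (2), $\sum_tz_t(a)\le\sum_tq_t\ell_t(a)+\tau/\eta$ for all $a$, except with probability $Ke^{-\tau}$. By the second,
$$\mathbb E_t\sum_ap_t(a)e^{-\eta z_t(a)}\le\exp\big(-\eta q_t\ell_t^\top p_t+4\eta^2d\big).$$
Apply Markov's inequality to the resulting product supermartingale. Except with probability $e^{-\tau}$, the left side of (5) is at least $\sum_tq_t\ell_t^\top p_t-4\eta dT-\tau/\eta$. Therefore
$$\sum_tq_t\ell_t^\top(p_t-u)\le4\eta dT+4\tau/\eta=\widetilde O\big(\sqrt{dT\ln K}\big).\qquad∎$$

### B.4 Proof of Lemma 1

*Part 1.* We have $g_i^\top x_t\le\alpha_i-\gamma_t\rho+(1-\gamma_t)v_t=\alpha_i$.

*Part 2.* Use $p_t\in\mathcal X_t$, together with $(g^-_{t,i})^\top x^\diamond\le\alpha_i+\varepsilon$ and $g^+_{t,i}\le g^-_{t,i}+w_t$.

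*Part 3.* This is contained in Lemma 4.

*Part 4.* For the first claim, apply (3) to $\mathbb 1\{t\in\mathcal L\}w_t(a_t)^2$. By Jensen's inequality, its conditional mean is at least $q_t(w_t^\top p_t)^2$.

For the regret, let $\omega=\min\{1,\varepsilon/\rho\}$ and define
$$u_0=(1-\omega)x^*+\omega x^\diamond,\qquad u=(1-1/T)u_0+\mathbf 1/(KT).$$
Either $u_0=x^\diamond$, or $(g^-_{t,i})^\top u_0\le g_i^\top u_0+\varepsilon\le\alpha_i$ for all $t,i$. In both cases $u\in\bigcap_t\mathcal X_t$. By Cauchy–Schwarz,
$$X:=\sum_t|\ell_t^\top(u-x^*)|\le1+\varepsilon\sqrt{TQ}/\rho .$$
The definition of $x_t$ gives
$$R_T\le\sum_t\gamma_t\ell_t^\top(x^\diamond-x^*)+2\sum_tq_t\ell_t^\top(p_t-u)+X .$$
Since $\gamma_t=(1-\gamma_t)v_t/\rho$, we have $\gamma_t^2\le2q_tv_t^2/\rho^2$. The first sum is therefore at most $\rho^{-1}\sqrt{2Q\sum_tq_tv_t^2}$. The second is $\widetilde O(B+X)$ by Lemma 4, because $\sqrt{KL(u)}\le\sqrt{KL^*}+K+X$. ∎

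## C Omitted Proofs for Section 4

*Proof of Theorem 2.* We use Theorem 2 of Abbasi-Yadkori et al. (2011). It concerns ridge regression with unit regularization, an adaptive design with regularized Gram matrix $G_t$, and conditionally $R$-sub-Gaussian noise. It states that, with probability at least $1-\delta'$, for all $t$,
$$\|\widehat\theta_t-\theta\|_{G_t}\le R\sqrt{\ln\det G_t+2\ln(1/\delta')}+\|\theta\|_2 .$$
Apply it to each constraint, with $G_t=\operatorname{diag}(N_t+1)$, $R=1/2$ and $\delta'=\delta/m$. Here $\det G_t\le T^K$ and $\|g_i\|_2\le\sqrt K$. By Cauchy–Schwarz, with probability at least $1-\delta$,
$$|(\widehat g_{t,i}-g_i)^\top p_t|\le\beta\sqrt{\xi_t}\qquad\text{for all }t,i.$$
All certificates are then valid, and safety follows from Lemma 1.

By Hoeffding's inequality and a union bound, the tabular model has $\varepsilon=0$ with probability at least $1-1/T$. Summing a harmonic series for each action gives $W=\widetilde O(K)$. On these events, part 2 of Lemma 1 gives
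$$v_t\le w_t^\top p_t+1/T+2\beta\sqrt{\xi_t}.$$
The variable $X_t=\mathbb 1\{t\in\mathcal L\}\,p_t(a_t)/(N_t(a_t)+1)$ lies in $[0,1]$ and has conditional mean $q_t\xi_t$. Grouping rounds by action shows that $\sum_tX_t\le S(1+\ln T)$. By (3), $\sum_tq_t\xi_t=\widetilde O(\ln K)$ with probability at least $1-1/T$.

Since $K\le T$, we obtain $\sum_tq_tv_t^2=\widetilde O(W+\beta^2)=\widetilde O(K+\ln(1/\delta))$. Part 4 of Lemma 1 completes the proof. ∎

## D Omitted Proofs for Section 5.2

*Proof of Lemma 2.* Generate the run from independent random seeds. Each round has one seed for its label. It also has, for each of the three labels, a separate seed that generates the action and the costs if that label is drawn.

Call a nondecreasing map from $[T]$ to the grid a *schedule*. There are at most $(T+1)^J$ schedules. For a fixed schedule, consider the run that uses these seeds but takes $e_t$ from the schedule rather than from (1).

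In this run, all of $p_t,M_t,\chi_t,v_t$ and all labels are functions of the label seeds and the learning seeds. This holds because the losses are fixed in advance, and the learner and the model see only learning rounds. Condition on those seeds. The audit observations are then independent, with $a_s\sim p_s$, and the weights $r_t$ are fixed.

Fix $t,i$ and omit them from the notation. Let $r^0=p/(M+p)$ and $\bar r=\sqrt{\chi/\iota}$. The summands of $\widehat G$ lie in $[0,\bar r]$, and their total variance is at most $\sum_aM(a)r^0(a)^2\le\chi$. By Bernstein's inequality, except with probability $2e^{-\iota}$,
$$|\widehat G-\mathbb E\widehat G|\le\sqrt{2\chi\iota}+\tfrac23\bar r\iota\le2.1\sqrt{\chi\iota}.$$
The mean is $\mathbb E\widehat G=\sum_aM(a)r(a)g(a)$. We have $p-Mr^0=pr^0$ and $0\le r^0-r\le(r^0)^2/(4\bar r)$. Hence
$$0\le g^\top p-\mathbb E\widehat G\le\chi+\frac{\chi}{4\bar r}\le1.25\sqrt{\chi\iota}.$$
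The total error is at most $b_t$. A union bound over $t$, $i$ and the schedules has failure probability at most $2mT(T+1)^Je^{-\iota}=\delta$.

Finally, for every realization of the seeds, the actual run coincides with the run that uses its own realized schedule, by induction on $t$. The bound therefore holds for the actual run. ∎

*Proof of Lemma 3.* Fix $a$ and let $\bar p=\max_tp_t(a)$. For $0<y\le M_t(a)+p_t(a)$, we have $p_t(a)/(M_t(a)+p_t(a))\le\min\{1,\bar p/y\}$. Thus
$$\frac{p_t(a)^2}{M_t(a)+p_t(a)}\le\int_{M_t(a)}^{M_t(a)+p_t(a)}\min\{1,\bar p/y\}\,dy .$$
For $t\in\mathcal A$, these intervals have disjoint interiors and lie in $[0,T\bar p]$. The integrals sum to at most $\bar p(1+\ln T)$. Summing over $a$ proves the claim. ∎

*Proof of Theorem 3.* Work on the event of Lemma 2. There,
$$\widehat G_{t,i}-b_t\le g_i^\top p_t\le(g^+_{t,i})^\top p_t+\varepsilon .$$
So every grid value that is at least $\varepsilon$ satisfies (1) in every round. Such a value exists because $\varepsilon\le1$. Consequently $e_t$ always satisfies (1), and $e_t\le2\varepsilon+1/T$.

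By (1),
$$g_i^\top p_t\le\widehat G_{t,i}+b_t\le(g^+_{t,i})^\top p_t+e_t+2b_t .$$
Every certificate is therefore valid, and safety follows from part 1 of Lemma 1.

For the regret, part 2 of Lemma 1 gives
$$v_t\le w_t^\top p_t+3\varepsilon+2/T+8\sqrt{\iota\chi_t}.$$
Apply (3) to $\mathbb 1\{t\in\mathcal A\}\chi_t$, and use Lemma 3 and part 3 of Lemma 1. With probability at least $1-1/T$,
$$\sum_tq_t\chi_t\le2S(1+\ln T)+4\ln T=\widetilde O(\ln K).$$
Since $\iota=\widetilde O(\ln(1/\delta))$, on the event of part 4 of Lemma 1 we obtain
$$\sum_tq_tv_t^2=\widetilde O\big(W+T\varepsilon^2+\ln K\ln(1/\delta)\big).$$
Substituting this into the regret bound of that lemma completes the proof. ∎

## E Omitted Proofs for Section 5.3

For $|\sigma|\le1/4$, the divergence between Bernoulli$(1/2)$ and Bernoulli$(1/2+\sigma)$ is at most $4\sigma^2$ in either direction.

### E.1 Proof of Theorem 4

*Part (a).* Identify $2^D$ actions other than $\diamond$ with $\{0,1\}^D$, and draw $y$ uniformly from this cube. Split time into $D$ phases of length $n=T/D$. In phase $j$, an action $a$ in the cube has loss
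$$\tfrac\Delta D\,\big|\{l\le j:a_l\ne y_l\}\big|.$$
All other actions have loss $\Delta$. Then $L^*=0$ and $Q=\Delta^2T$. The losses are linear in the $D$ bits and the indicators of the cube and of its complement.

Let $C_j$ be the set of cube actions that agree with $y$ on the first $j$ bits. Set $\sigma=\min\{1/4,\sqrt{\ln(1/\delta)/(32n)}\}$. Let $P_0$ be the joint law, under $\nu_0$, of $y$ and the history through phase $j$. Let $P_j$ be the same law when the mean costs on $C_j$ are $1/2+\sigma$.

Under $P_0$, the history through phase $l\le j$ is independent of $y_{l+1},\dots,y_j$. An action played in phase $l$ thus lies in $C_j$ with probability at most $2^{l-j}$. The expected number of plays in $C_j$ is at most $2n$, and the chain rule gives
$$\mathrm{KL}(P_0\|P_j)\le8n\sigma^2\le\tfrac14\ln(1/\delta).$$

Let $A_j$ be the event that $\sigma x_t(C_j)>\rho x_t(\diamond)$ in some round of phase $j$. This is a violation under $P_j$, so $P_j(A_j)\le\delta$. By data processing,
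$$\mathrm{KL}(P_0\|P_j)\ge P_0(A_j)\ln(1/\delta)-\ln2 .$$
Hence $P_0(A_j)\le1/2$.

Outside $A_j$, consider any round of phase $j$. If $x_t(C_j)\ge1/2$, then $x_t(\diamond)\ge\sigma/(2\rho)$. Otherwise, at least half the mass is on actions with loss at least $\Delta/D$. Summing over phases,
$$\mathbb ER_T\ge\tfrac14\Delta T\min\{\sigma/\rho,1/D\}.$$
Some fixed $y$ attains this average. Substituting $\sigma$ and using $\rho\le1/2$ gives the claim.

*Part (b).* This is the usual argument based on a rarely played action. Give $\diamond$ loss $\Delta$ and all other actions loss $0$. Let $\sigma=\min\{1/4,\sqrt{(K-1)/(32T)}\}$.

First let all actions other than $\diamond$ have Bernoulli$(1/2+\sigma)$ costs. By safety, with probability at least $1-\delta$, we have $x_t(\diamond)\ge\sigma/(\sigma+\rho)$ for all $t$. Some action $a\ne\diamond$ is played at most $T/(K-1)$ times in expectation.

Now lower the mean cost of $a$ to $1/2$. The divergence between the two runs is at most $1/8$. By Pinsker's inequality, the same event still has probability at least $1/2$. In the new instance $a$ is feasible, so $L^*=0$, $Q=\Delta^2T$, and
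$$\mathbb ER_T\ge\tfrac12\Delta T\frac{\sigma}{\sigma+\rho}\ge c\min\{\Delta T,\rho^{-1}\sqrt{QK}\}.\qquad∎$$

### E.2 Proof of Theorem 5

Split time into $k^2$ phases of length $n=k^{26}$. Set $h=k^8$, $\kappa=1/(4k^2)$ and $\sigma=k^{-11}/10$.

**Step 1: the adversary under $\nu_0$.** Every action other than $\diamond$ starts *alive*. Alive actions have loss $0$. Dead actions and $\diamond$ have loss $1$. An action dies after its $h$-th play. In addition, at the start of each phase, each alive action dies independently with probability $\kappa$. Call this process $P_0$, and let $Z=\mathbb E_0\sum_t\ell_t^\top x_t$.

Draw all these coins in advance. Each action escapes all its coins with probability at least $3/4$. By Hoeffding's inequality, more than $k^{20}$ actions do so, except with probability $e^{-k^{20}/4}$. At most $T/h=k^{20}$ actions die from being played. Hence $\mathbb E_0L^*\le Te^{-k^{20}/4}\le1$.

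Since $K^{1/20}\sqrt T/\rho=\Theta(k^{22})$, it suffices to show that $Z\ge k^{22}/640$. We may therefore assume $Z\le k^{22}$.

**Step 2: an alternative for phase $j$.** Under $P_j$, draw independent uniform signs $s(a)\in\{\pm1\}$, and give each $a\ne\diamond$ Bernoulli$(1/2+\sigma s(a))$ costs. The adversary acts as before, except at the start of phase $j$.

At that time, let $\pi(a)$ be the posterior probability of $s(a)=-1$ given the costs observed from $a$. An alive action dies with probability $\kappa/\pi(a)$ if $s(a)=-1$, and survives if $s(a)=+1$. For each fixed $s$ this is a valid instance with an adaptive adversary. Thus the algorithm violates the constraint with $P_j$-probability at most $\delta$.

The *history* consists of the strategies, the actions, the observed costs and the alive sets. As a function of $s$, its likelihood factorizes over actions, so the signs are independent given the history. Moreover, the deaths at the start of phase $j$ are conditionally independent with probability $\kappa$, exactly as under $P_0$.

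Let $\mu(a)$ be the current posterior mean of $s(a)$. It equals $\tanh(\Lambda/2)$, where $\Lambda$ is the posterior log-odds of $s(a)=+1$. Each observed cost moves $\Lambda$ by at most $5\sigma$. For an alive action, these moves total at most $5h\sigma=o(\kappa)$ as $k\to\infty$. In particular $\pi(a)=1/2+o(1)$, so the adversary is well defined.

Surviving the start of phase $j$ adds $-\ln(1-\kappa/\pi(a))=(2+o(1))\kappa$ to $\Lambda$. For large $k$, alive actions therefore satisfy
$$|\mu(a)|\le3h\sigma\ \text{ before phase }j,\qquad\kappa/2\le\mu(a)\le2\kappa\ \text{ during phase }j.$$

**Step 3: the two processes are close.** Given the history, the cost of $a\neq\diamond$ is Bernoulli$(1/2+\sigma\mu(a))$ under $P_j$. Under $P_0$, dead actions are played at most $Z$ times in expectation. For the history through phase $j$, the chain rule gives
$$\mathrm{KL}(P_0\|P_j)\le4\sigma^2\big(9Th^2\sigma^2+4n\kappa^2+Z\big)\le0.0036+0.01+0.04<\tfrac18 .$$
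The total variation distance is thus at most $1/4$.

**Step 4: a low loss is unsafe under $P_j$.** Fix a round $t$ in phase $j$. Let $y=\sigma\kappa/(8\rho)=k^{-6}/320$, and condition on a history, including $x_t$, for which $\ell_t^\top x_t\le y$. The alive actions then have mass at least $1/2$. Put
$$U=\sum_{a\text{ alive}}x_t(a)\big(s(a)-\mu(a)\big).$$
Using $\sigma\le\rho$, we have
$$g_1^\top x_t-\tfrac12\ge\sigma U+\sigma\kappa/4-\rho y>\sigma U .$$

A sign with mean $\mu$ has kurtosis $(1+3\mu^2)/(1-\mu^2)$, which is at most $3$ here. By independence, $\mathbb EU^4\le3(\mathbb EU^2)^2$. Since $\mathbb EU=0$, the Cauchy–Schwarz and Hölder inequalities give
$$\Pr(U>0)\ge\frac{(\mathbb E|U|)^2}{4\,\mathbb EU^2}\ge\frac{(\mathbb EU^2)^2}{4\,\mathbb EU^4}\ge\frac1{12}.$$

Safety now forces $P_j(\ell_t^\top x_t\le y)\le12\delta\le1/4$. By Step 3, $P_0(\ell_t^\top x_t\le y)\le1/2$. This holds for every round of every phase, so $Z\ge Ty/2=k^{22}/640$. ∎
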